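\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{Thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{A Short Convergence Proof for the Deep Learning Based Discontinuous Galerkin Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Chen, Jin and Lyu for the deep learning based discontinuous Galerkin method (D2GM). The original proof quotes a universal approximation theorem in $W^{1,\infty}$ and applies it to a smooth extension of the upwind solution. Since the loss involves finitely many values of the network, it is enough to fit those values. We prove that this is possible with one Taylor expansion of an antiderivative of the activation function. The classical $l^1$ contraction argument then bounds the error by the initial error plus $\sqrt T$ times the loss. No differentiability of the activation function, the flux or the initial data is needed.
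\end{abstract}

\section{Introduction}

Solutions of hyperbolic conservation laws form shocks, which makes the pointwise residual of the equation a poor loss function for a deep neural network (DNN). In the D2GM, Chen, Jin and Lyu \cite{CJL} use the residual of a shock capturing scheme instead. Their main theorem \cite[Theorem 3.3]{CJL} concerns the periodic upwind scheme in one dimension. It says that a sufficiently large network with minimal loss differs from the numerical solution by at most its initial error plus $C(T)\delta$, where $\delta>0$ is arbitrary. The proof extends the numerical solution to a $C^1$ function, approximates this function together with its derivatives by a network, estimates the resulting truncation error, and ends with a stability argument. The approximation theorem, which is the deepest step, is quoted without proof.

Losses built from discrete schemes have since been studied further. Shen, Chen and Wu \cite{SCW} bound the error of a related method under representability and coercivity hypotheses. Bokanowski, Esteve-Yag\"ue and Tsai \cite{BET} control errors by residuals for monotone discretizations of Hamilton--Jacobi equations. The closest work is that of Langer \cite{Langer}, who uses interpolation to identify minimizers of a finite difference loss with finite difference solutions on the grid. We follow this idea.

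The two facts behind our proof are known. The first is that $M$ neurons with a continuous non-polynomial activation can interpolate at $M$ points; see Pinkus \cite[Theorem 5.1]{Pinkus}, and Ash et al.\ \cite{ACF} for the equivalent functional equation. The most direct published argument that we know uses the technique of Leshno et al.\ \cite{LLPS} and is written out by Constantinescu and Popescu \cite{CP}. One mollifies the activation, shows that some mollification is not a polynomial of low degree, and transfers a hypothetical linear relation to it. One then differentiates the relation to each order below $M$, chooses for each derivative a point where it is nonzero, and obtains a Vandermonde system. The second fact is that monotone conservative schemes contract in $l^1$; see Crandall and Majda \cite{CM}. This is also the source of stability in \cite{CJL}.

In this note we prove the convergence theorem from scratch, including both facts. The proof is simpler in the following respects:
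\begin{itemize}
\item It takes place on the grid, so there is no smooth extension, no density theorem and no truncation error to estimate.
\item The interpolation step keeps the linear relation and its moments from the argument above, but needs no mollification and uses only the first nonzero moment. A single limit, which is a generalized Riemann derivative \cite{Ash} of an antiderivative, gives the contradiction.
\item The stability step is the classical one, written without linearizing the flux. It uses only the value of the loss, so it applies directly to minimizers. The argument in \cite{CJL} uses a uniform residual bound that is obtained for the constructed approximant.
\end{itemize}
Section \ref{sec:method} describes the method. Section \ref{sec:conv} recalls the theorem and proves it, and Section \ref{sec:concl} concludes.

\section{Deep learning based discontinuous Galerkin method}\label{sec:method}

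We describe the case covered by the convergence theorem: piecewise constant elements, the upwind flux and forward Euler time steps.

\subsection{Deep neural network}

The analysis in \cite{CJL} is for $L=2$, that is, for one hidden layer. With $m$ neurons and the usual linear output, the network is
\begin{equation}\label{DNN}
\cN_\theta(t,x)=\sum_{k=1}^m a_k\,\sigma\big(\mathbf w_k\cdot(t,x)+b_k\big),
\qquad \theta=(a_k,\mathbf w_k,b_k)_{k=1}^m .
\end{equation}

\subsection{The upwind scheme and the loss function}

Consider $u_t+f(u)_x=0$ on $[0,T]\times[0,1]$, periodic in $x$, with $u(0,\cdot)=u_0$. Let $h=1/I$, $\Delta t=T/N$, $x_i=ih$, $t_n=n\Delta t$ and $\lambda=\Delta t/h$. The \emph{grid} consists of the points $(t_n,x_i)$ with $0\le n\le N$ and $1\le i\le I$. The upwind solution is given by
\begin{equation}\label{upwind}
U_i^{n+1}=U_i^n-\lambda\big(f(U_i^n)-f(U_{i-1}^n)\big),\qquad U_i^0=u_0(x_i).
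\end{equation}
We assume that
\begin{equation}\label{CFL}
0\le\lambda\big(f(p)-f(q)\big)\le p-q\qquad\text{whenever } p\ge q .
\end{equation}
This follows from the assumptions of \cite{CJL}, which are $f\in C^1$, $f'>0$ and the CFL condition $\lambda\sup f'\le1$ (imposed there within the proof).

A trial function $u_\theta$ with grid values $W_i^n=u_\theta(t_n,x_i)$ has the residual and loss
\begin{equation}\label{loss}
R_i^n=\frac{W_i^{n+1}-W_i^n}{\Delta t}+\frac{f(W_i^n)-f(W_{i-1}^n)}{h},
\qquad
\cL(\theta)=\Big(h\,\Delta t\sum_{n=0}^{N-1}\sum_{i=1}^I|R_i^n|^2\Big)^{1/2}.
\end{equation}
The D2GM minimizes $\cL$ over $\theta$. We measure the error in the norm used in the proof in \cite{CJL}:
\[
\cE_i^n=W_i^n-U_i^n,\qquad \|\cE^n\|=h\sum_{i=1}^I|\cE_i^n| .
\]

\subsection{Boundary and initial conditions}

As in \cite{CJL}, periodicity is imposed on the grid values, so the index $i$ is always read modulo $I$. The trial function is either the network itself or the modification used there to enforce the initial condition:
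\begin{equation}\label{trial}
\text{(a)}\quad u_\theta=\cN_\theta,\qquad\qquad
\text{(b)}\quad u_\theta=t\,\cN_\theta+u_0 .
\end{equation}
The theorems below cover both choices.

\section{Convergence}\label{sec:conv}

Theorems 3.2 and 3.3 of \cite{CJL} assert the following for a non-polynomial $\sigma\in C^2$. Given $\delta>0$, a network with sufficiently many parameters admits a choice $\theta_J$ with $\cL(\theta_J)<C(T)\delta$, and
\begin{equation}\label{goal}
\|\cE^n\|\le\|\cE^0\|+C(T)\delta,\qquad 0\le n\le N .
\end{equation}
The statement names both $\theta_J$ and the minimizer of $\cL$, and we prove \eqref{goal} for both. It is phrased in terms of an extension $V$ of the upwind solution, which equals $U$ on the grid. It also includes a pointwise version for $\theta_J$, with $|\cE_i^n|$ on the left of \eqref{goal}.

We begin with the only property of the activation function that is needed.

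\begin{Thm}\label{span}
Let $\sigma\in C(\bbR)$ be non-polynomial, and let $s_1,\dots,s_M$ be distinct real numbers. Then the vectors $\big(\sigma(b+ws_k)\big)_{k=1}^M$, with $b,w\in\bbR$, span $\bbR^M$.
\end{Thm}

\begin{proof}
If not, some $c\ne0$ satisfies $\sum_kc_k\sigma(b+ws_k)=0$ for all $b,w$. The moments $\mu_r=\sum_kc_ks_k^r$, $r\ge0$, are not all zero, because the Vandermonde matrix is invertible. Let $\mu_j$ be the first nonzero one, take $S\in C^j(\bbR)$ with $S^{(j)}=\sigma$, and set
\[
P_w(b)=\sum_kc_kS(b+ws_k).
\]
Then $P_w^{(j)}=0$, so $P_w$ is a polynomial of degree less than $j$ (the zero polynomial if $j=0$). For fixed $b$, Taylor's formula gives, as $w\to0$,
\[
P_w(b)=\sum_{r=0}^j\frac{\mu_rw^r}{r!}S^{(r)}(b)+o(w^j)=\frac{\mu_jw^j}{j!}\,\sigma(b)+o(w^j).
\]
Thus $\sigma$ is the pointwise limit of the polynomials $j!\,P_w/(\mu_jw^j)$. Passing to the limit in Lagrange's interpolation formula at $j$ fixed nodes shows that $\sigma$ is a polynomial, a contradiction.
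\end{proof}

Consistency follows, with no error at all.

\begin{Thm}\label{consistency}
Let $\sigma\in C(\bbR)$ be non-polynomial and let $m\ge I(N+1)$. Then the network \eqref{DNN} can take any prescribed values on the grid. In particular, there is $\theta^*$ for which $W=U$, and hence $\cL(\theta^*)=0$.
\end{Thm}

\begin{proof}
The linear function $s(t,x)=2t/\Delta t+x$ takes distinct values at the $M=I(N+1)$ grid points. By Theorem \ref{span}, some $M$ neurons $\sigma(b+w\,s(t,x))$ form a basis of the functions on the grid. Give the remaining neurons the coefficient zero. To obtain $\theta^*$, prescribe the values $U_i^n$ in case (a), and the values $(U_i^n-U_i^0)/t_n$ for $n\ge1$ in case (b).
\end{proof}

We now add stability and obtain the main theorem.

\begin{Thm}\label{main}
Assume \eqref{CFL}. For every $\theta$ and $0\le n\le N$,
\begin{equation}\label{estimate}
\|\cE^n\|\le\|\cE^0\|+\sqrt T\,\cL(\theta).
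\end{equation}
Consequently, under the hypotheses of Theorem \ref{consistency}, the loss attains its minimum, and every minimizer satisfies
\begin{equation}\label{minimizer}
\|\cE^n\|\le\|\cE^0\|,\qquad |\cE_i^n|\le\sum_{k=1}^I|\cE_k^0|\quad(1\le i\le I).
\end{equation}
\end{Thm}

\begin{proof}
Put $F_i^n=\lambda\big(f(W_i^n)-f(U_i^n)\big)$. By \eqref{upwind} and \eqref{loss},
\[
\cE_i^{n+1}=(\cE_i^n-F_i^n)+F_{i-1}^n+\Delta t\,R_i^n .
\]
By \eqref{CFL}, $F_i^n$ lies between $0$ and $\cE_i^n$. Therefore
\[
|\cE_i^{n+1}|\le|\cE_i^n|-|F_i^n|+|F_{i-1}^n|+\Delta t\,|R_i^n| .
\]
Multiply by $h$ and sum over $i$ and over the first $n$ time steps. The terms in $F$ cancel by periodicity, which leaves
\[
\|\cE^n\|-\|\cE^0\|\le h\,\Delta t\sum_{l=0}^{n-1}\sum_{i=1}^I|R_i^l|\le\sqrt T\,\cL(\theta)
\]
by the Cauchy--Schwarz inequality and $h\,\Delta t\,IN=T$. By Theorem \ref{consistency} the minimum of $\cL$ is attained and equals zero. This gives \eqref{minimizer}, since $h|\cE_i^n|\le\|\cE^n\|$.
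\end{proof}

This proves the theorem of \cite{CJL}. For $\theta_J=\theta^*$, the loss and all the errors $\cE_i^n$ vanish, so \eqref{goal} and its pointwise version hold for every $\delta$. For minimizers, \eqref{minimizer} is \eqref{goal} without the term $C(T)\delta$. Moreover, \eqref{estimate} uses nothing about the network. So \eqref{goal} holds, with constant $\sqrt T\,C(T)$, for any network of any width or depth whose loss is at most $C(T)\delta$. This includes the approximants chosen in \cite{CJL} and any minimizer over a class containing them.

The statement in \cite{CJL} does not name its norm. The following remarks, which are not needed for the proof above, deal with other natural readings.

\begin{Rmk}[The pointwise bound]
For arbitrary minimizers in case (a), the sum in \eqref{minimizer} cannot be replaced by the average $\|\cE^0\|$ or by the maximum. Indeed, by Theorem \ref{consistency}, the upwind solution with any initial values is realized by a minimizer. If $f(u)=u$ and $\lambda=1$, an initial error of size $1$ in one cell is transported unchanged, while $\|\cE^0\|=h$. For the maximum, let $\lambda f'$ increase from $1/4$ on $(-\infty,-1]$ to $3/4$ on $[1,\infty)$, and take $U_1^0=1$, $U_2^0=-2$ and $\cE^0\equiv1$. Then $\cE_2^1=1-\frac14+\frac34=\frac32$.
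\end{Rmk}

\begin{Rmk}[Between grid points]
If each $V(t_n,\cdot)$ is continuous, as in \cite{CJL}, then $\theta_J$ can also be chosen so that $|\cN_{\theta_J}(t_n,x)-V(t_n,x)|<\delta$ for all $n$ and all $x\in[0,1]$. The function $s$ maps the segments $\{t_n\}\times[0,1]$ onto the disjoint intervals $[2n,2n+1]$; call their union $K$. The proof of Theorem \ref{span} applies with $c$ replaced by a nonzero finite signed measure on $K$: some moment is nonzero by the Weierstrass theorem, and the Taylor remainder is uniform on $K$. By the Hahn--Banach and Riesz theorems, the functions $\sigma(b+ws)$ therefore span a dense subspace of $C(K)$. This gives the claim. In case (a), a sufficiently close approximant also has $\cL<\delta$, since the loss is continuous in $W$.

No such bound holds for arbitrary minimizers; compare \cite{Langer}. In case (b), with enough neurons, add to $\cN_{\theta^*}$ a large multiple of a network that vanishes on the grid but not at some other point $(t_1,x)$. Such a network exists by Theorem \ref{span}. The loss and the initial error stay zero, while the error near that point becomes arbitrarily large.
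\end{Rmk}

\section{Conclusions}\label{sec:concl}

The convergence theorem for the D2GM follows from one Taylor expansion and one telescoping sum. The proof covers every continuous non-polynomial activation, including ReLU, and arbitrary initial values. It gives the constant $\sqrt T$ and the sufficient width $I(N+1)$, at which every minimizer with the correct initial values equals the upwind solution on the grid. Like the original theorem, the result concerns a fixed mesh and a network whose size depends on that mesh. It does not bound the weights or show that training finds a minimizer, although \eqref{estimate} applies to whichever parameters training returns.

\end{document}
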